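\documentclass[sigconf,nonacm]{acmart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\mathsf{Sig}}
\newcommand{\Noi}{\mathsf{Noi}}
\newcommand{\Bg}{\mathsf{Bg}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of Bias Detection via Subgroups, Halfspaces and Polynomial Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bias audit is expected to name the part of a population on which two distributions differ. The Maximum Subgroup Discrepancy (MSD) does so by searching over conjunctions of $d$ protected attributes, and it can be estimated from $O(d)$ samples. The search is expensive, but one might hope to avoid its cost when the bias is blatant, by accepting a much weaker finding or a more flexible description.

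We prove that neither concession helps. It is NP-hard to distinguish pairs of distributions with MSD $1-o(1)$ from pairs on which every subgroup and every halfspace has discrepancy at most $\exp(-d^{1/\mathrm{poly}\log\log d})$. It is also NP-hard to distinguish them from pairs on which every polynomial threshold function of any fixed degree has vanishing discrepancy. The second result extends to functions of polylogarithmically many thresholds and, under quasi-polynomial reductions, to degree $\Omega((\log d)^{1/5})$. It shows that noisy conjunctions are hard to learn weakly by polynomial thresholds, which settles an open problem of Ghoshal and Saket. Both results come from a single reduction.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Legislation such as the European AI Act \cite{AIAct} requires that the data behind high-risk systems be examined for bias. An examination is most useful when it says who is affected, in terms that a person can read and a statistical test can confirm.

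N\v{e}me\v{c}ek et al.~\cite{MSD} formalize this as a two-sample problem. Their Maximum Subgroup Discrepancy (MSD) is the largest difference between the probabilities that two distributions give to a subgroup, that is, to a conjunction of protected attributes. They show that its sample complexity is linear in the number $d$ of attributes, and they compute it by mixed-integer optimization. They also observe that faster rule learners often miss the optimum.

Exact optimization over subgroups is intractable, but an auditor needs much less. Suppose that some subgroup separates the two distributions almost perfectly. There are then three natural ways to make the task easier:
(1) accept a subgroup whose discrepancy is only inverse polynomial,
(2) accept a nonlinear description, such as the threshold of a quadratic or cubic score, and
(3) collect so much data that extremely small discrepancies become significant.
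Earlier hardness results do not exclude any of these; see Table~\ref{tab:prior}.

In this paper, we \textbf{(i)} prove NP-hardness for subgroups and halfspaces at discrepancy $\exp(-d^{1/\mathrm{poly}\log\log d})$, where constant discrepancy was known before. We \textbf{(ii)} prove NP-hardness for polynomial thresholds of every constant degree, and for functions of them. Ghoshal and Saket \cite{GS} proved this for degree one and posed higher degrees as an open problem. Finally, we \textbf{(iii)} deduce that, unless SAT has subexponential algorithms, finding any significant subgroup takes time $\exp(d^{1/\mathrm{poly}\log\log d})$, however many samples the auditor chooses to draw.

\subsection{Problem description}
\label{sec:problem}

Let $\mu$ and $\nu$ be distributions on $\{0,1\}^d$, with all attributes protected. For a function $f$ on the cube, write $\mu(f)$ for its mean under $\mu$, and define its \emph{discrepancy} by
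\begin{equation}
\disc(f)=|\mu(f)-\nu(f)|.
\end{equation}
A \emph{subgroup} is a conjunction of literals, viewed as a $0/1$ function, and $\MSD(\mu,\nu)$ is the largest discrepancy of a subgroup.

We use two larger classes. A \emph{product test} is a function $f(x)=\prod_j f_j(x_j)$ with $f_j:\{0,1\}\to\mathbb{C}$ and $|f_j|\le1$. A \emph{polynomial threshold function} (PTF) of degree $k$ is a function $\one[p(x)\ge0]$, where $p$ is a real polynomial of degree at most $k$ with arbitrary coefficients. A \emph{halfspace} is a PTF of degree one. Every subgroup is both a product test and a halfspace.

Label samples from $\mu$ by $1$ and samples from $\nu$ by $0$, and mix them equally. A classifier $h$ then has accuracy $\frac12+\frac12(\mu(h)-\nu(h))$. Finding a function of noticeable discrepancy when the MSD is close to $1$ is therefore the problem of weakly learning a noisy conjunction.

Section~\ref{sec:background} reviews earlier work and the results that we use. Section~\ref{sec:main} states the main theorem. We give the reduction in Section~\ref{sec:reduction} and prove its soundness in Section~\ref{sec:soundness}. Section~\ref{sec:auditing} draws the consequences for auditing, and Section~\ref{sec:conclusion} concludes. Logarithms are to base two.

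\section{Background and Related work}
\label{sec:background}

\begin{table}
\centering
\caption{Hardness when a subgroup of discrepancy close to $1$ exists. Starred rows use quasi-polynomial reductions. The function $G(d)=d^{1/\mathrm{poly}\log\log d}$ is from Theorem~\ref{thm:main}.}
\label{tab:prior}
\resizebox{\linewidth}{!}{
\begin{tabular}{lcc}
\toprule
Output & Discrepancy & Reference\\
\midrule
Subgroup & constant & \cite{Feldman,FGKP}\\
Subgroup$^*$ & $d^{-o(1)}$ & \cite{Feldman,FGKP}\\
Constant-width CNF & constant & \cite{KS}\\
Halfspace & constant & \cite{FGRW}\\
Function of $O(1)$ halfspaces & constant & \cite{GS}\\
\midrule
Subgroup or halfspace & $2^{-\Omega(G(d))}$ & This work\\
Function of polylog PTFs, degree $O(1)$ & $1/\mathrm{polylog}\,d$ & This work\\
PTF of degree $\Omega((\log d)^{1/5})^*$ & $2^{-\Omega((\log d)^{2/5})}$ & This work\\
\bottomrule
\end{tabular}}
\end{table}

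\subsection{Subgroup Auditing}

Kearns et al.~\cite{KNRW} showed that auditing subgroup fairness is equivalent to weak agnostic learning. For conjunctions, their statistical parity measure is a multiple of the subgroup discrepancy \cite{MIO}. Conjunctions can be learned agnostically by PTFs in time $2^{\tilde O(\sqrt d)}$ \cite{KKMS}, and by more general hypotheses in time $2^{\tilde O(d^{1/3})}$ \cite{DKR}.

\subsection{Learning Noisy Conjunctions}

Table~\ref{tab:prior} lists the closest earlier results. Hardness against constant-degree PTFs was known when the planted classifier is a general halfspace over real inputs \cite{DOSW,BGS}. This does not imply hardness when the planted classifier is a conjunction. Under average-case assumptions, agnostic learning of conjunctions is hard for all hypotheses \cite{DV}, but these results do not provide a nearly perfect conjunction. There are barriers to basing such unrestricted hardness on NP-hardness \cite{ABX}.

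Our reduction builds on two earlier ideas. Hiding a sparse signal under noise on many copies of each coordinate comes from Ghoshal and Saket \cite{GS}. Matching the moments of the two distributions comes from Feldman et al.~\cite{FGRW}, who match four. We match an unbounded number, using the square-spaced interpolation nodes familiar from dual polynomials for OR \cite{Spalek}; see also \cite{LN}. The main new step is the treatment of polynomials in Section~\ref{sec:ptf}, which follows their magnitudes as well as their signs.

\subsection{Projection Games}

A \emph{projection game} $\Gamma$ consists of a bipartite multigraph $(U,V,E)$, a label set for each vertex, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. All of these are listed explicitly, and we put $K=\max_{u\in U}|\Sigma_u|$. The \emph{value} of $\Gamma$ is the largest fraction of edges with $\pi_e(a_u)=b_v$ under a labeling $(a_u),(b_v)$. A random $u$ or $v$ always means the corresponding endpoint of a uniformly random edge.

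\begin{fact}
\label{fact:pcp}
Let $\varphi$ be a formula of size $s$.

(a) \cite[Thm.~5.1]{DHK} For an absolute constant $a_0$, satisfiability of $\varphi$ has a polynomial-time nonadaptive PCP verifier with $O(\log s)$ random bits, at most $(\log\log s)^{a_0}$ queries, perfect completeness, and soundness error $s^{-1/(\log\log s)^{a_0}}$. Its alphabet has size $s^{O(1)}$, and in an accepting view the first answer determines the others.

(b) \cite{MR,DS} For every constant $c$, one can construct in polynomial time a game of value $1$ if $\varphi$ is satisfiable, and of value at most $(\log s)^{-c}$ otherwise.

(c) \cite{ALMSS,Raz} For every $t$, one can construct in time $s^{O(t)}$ a game with $K=2^{O(t)}$, of value $1$ if $\varphi$ is satisfiable, and of value at most $2^{-t}$ otherwise.
\end{fact}

\subsection{Polynomials on the Cube}

Polynomials on the cube are taken to be multilinear. For $q(x)=\sum_T q_T\prod_{j\in T}x_j$, we write $\|q\|=(\sum_T q_T^2)^{1/2}$.

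\begin{fact}[Hypercontractivity {\cite[Ch.~10]{ODonnell}}]
\label{fact:hyper}
If $q$ has degree at most $k$ and its inputs are independent bits of mean $\sigma\in[1/4,3/4]$, then $\EE q^4\le36^k(\EE q^2)^2$.
\end{fact}

\begin{fact}[Kane \cite{Kane}]
\label{fact:kane}
Let $h$ be a PTF of degree $D\ge2$ on $\{0,1\}^m$. Flipping a uniformly random coordinate of a uniformly random input changes $h$ with probability at most
\[
m^{-1/2}(\log m)^{O(D\log D)}\,2^{O(D^2\log D)}.
\]
\end{fact}

\section{Hardness of Subgroup Discrepancy}
\label{sec:main}

Call a pair $(\mu,\nu)$ \emph{$g$-separated} if some subgroup $S$ has $\mu(S)\ge1-2/g$ and $\nu(S)=0$. Call it \emph{$(g,k)$-quiet} if
\begin{itemize}
\item[(P)] every product test has discrepancy at most $2^{-g}$, and
\item[(T)] every Boolean function of at most $g$ PTFs of degree $k$ has discrepancy at most $1/g$.
\end{itemize}
A pair is given as input by randomized procedures that sample from it efficiently.

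\begin{theorem}
\label{thm:main}
Distinguishing $g$-separated pairs on $\{0,1\}^d$ from $(g,k)$-quiet pairs is
\begin{enumerate}
\item NP-hard with $k=1$ and $g\ge G(d):=d^{1/(\log\log d)^a}$, where $a$ is an absolute constant;
\item NP-hard with $g\ge(\log d)^C$, for all constants $k$ and $C$;
\item NP-hard under quasi-polynomial reductions with $g=2^{k^2}$ and $k=\Omega((\log d)^{1/5})$.
\end{enumerate}
\end{theorem}

In words, a subgroup may contain nearly all of one population and none of the other, and it is still hard to tell this from a situation in which no subgroup and no low-degree score shows an appreciable difference. The proof occupies Sections~\ref{sec:reduction} and~\ref{sec:soundness}.

The very small bound in (P) also applies to halfspaces, by a standard Fourier expansion.

\begin{lemma}
\label{lem:halfspace}
If (P) holds and $d$ is large, every Boolean function of $h$ halfspaces has discrepancy at most $(2d^2)^h\,2^{-g}$.
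\end{lemma}
\begin{proof}
A halfspace on the cube has an integer weight vector $\omega$ with entries of size $2^{O(d\log d)}$ \cite{Muroga}. Thus $\langle\omega,x\rangle$ ranges over $M=2^{O(d\log d)}$ consecutive integers, which we identify with $\mathbb{Z}_M$. The $j$-th Fourier coefficient of an interval in $\mathbb{Z}_M$ has modulus at most $1/(2\min(j,M-j))$ for $0<j<M$, so the moduli sum to at most $2+\ln M\le d^2$. Each function $\exp(2\pi\mathrm{i}j\langle\omega,x\rangle/M)$ is a product test. Hence the halfspace and its complement are combinations of product tests with total weight at most $d^2$. Product tests are closed under multiplication, and a function of $h$ halfspaces is a sum of at most $2^h$ products of $h$ halfspaces or complements.
\end{proof}

\section{The Reduction}
\label{sec:reduction}

We first isolate the property of games that the reduction needs. A game is \emph{$(k,\ell,\eps)$-sound} if, for all possibly empty lists $T_u\subseteq\Sigma_u$ and $L_v\subseteq\Sigma_v$ with $|T_u|\le k$ and $|L_v|\le\ell$,
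\begin{equation}
\label{eq:sound}
\begin{split}
&\PP_{e=(u,v)}\bigl[T_u\ne\emptyset,\ \pi_e(T_u)\cap L_v=\emptyset\bigr]\\
&\qquad\qquad\ge\eps\bigl(\PP_u[T_u\ne\emptyset]-\eps\bigr).
\end{split}
\end{equation}

\begin{theorem}
\label{thm:reduction}
There is a constant $g_0$ with the following property. Given a game $\Gamma$ and integers $k\ge1$ and $g\ge\max(g_0,2^{k^2})$, one can construct a pair $(\mu,\nu)$ on $\{0,1\}^d$, with $d\le|U|K^{2k+1}g^{O(k^2)}$, such that
\begin{itemize}
\item if $\Gamma$ has value $1$, the pair is $g$-separated;
\item if $\Gamma$ is $(k,g^{500k^2},g^{-6})$-sound, the pair is $(g,k)$-quiet.
\end{itemize}
The construction time and the expected sampling time are polynomial in $d$ and the size of $\Gamma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:reduction}]
Write $\ell=g^{500k^2}$ and $\eps=g^{-6}$, and let $s$ be large.

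A game of value at most $\eps/(k\ell)$ is $(k,\ell,\eps)$-sound. To see this, label each vertex at random from its list, or arbitrarily if the list is empty. An edge with $\pi_e(T_u)\cap L_v\ne\emptyset$ is satisfied with probability at least $1/(k\ell)$. So at most an $\eps$ fraction of the edges are of this kind, which gives \eqref{eq:sound}.

For item (2), take $g=\lceil(\log s)^{C+1}\rceil$ and use Fact~\ref{fact:pcp}(b) with $c$ large in terms of $k$ and $C$. Then $d\le s^{O(1)}$, so $g\ge(\log d)^C$. For item (3), take $k=\lceil\log s\rceil$ and $g=2^{k^2}$, and use Fact~\ref{fact:pcp}(c) with $t=510k^4$. Both $d$ and the running time are $2^{O(k^5)}$.

For item (1), let the verifier of Fact~\ref{fact:pcp}(a) make $\kappa$ queries and have soundness error $\delta$. Let $U$ be its random strings, labeled by their accepting views, and let $V$ be the proof positions, labeled by symbols. Join each $u$ to its $\kappa$ queries by the coordinate projections. This game has polynomial size, and it has value $1$ if $\varphi$ is satisfiable. Suppose that $\varphi$ is unsatisfiable, and fix lists with $|T_u|\le1$. A random proof drawn from the lists $L_v$ is accepted with probability at least $\ell^{-\kappa}$ at every $u$ for which $\pi_e(T_u)$ meets $L_v$ on all $\kappa$ edges. Such $u$ therefore have measure at most $\ell^\kappa\delta$, and the left side of \eqref{eq:sound} is at least $(\PP[T_u\ne\emptyset]-\ell^\kappa\delta)/\kappa$. With $k=1$ and
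\[
g=\bigl\lfloor s^{1/(\log\log s)^{2a_0+1}}\bigr\rfloor,
\]
we have $\ell^\kappa\delta\le\eps$ and $\kappa\le1/\eps$, so the game is sound. Since $d\le s^{O(1)}$, we may take $a=2a_0+2$.
\end{proof}

It remains to prove Theorem~\ref{thm:reduction}. From now on we fix
\begin{gather*}
\eps=g^{-6},\qquad \ell=g^{500k^2},\qquad w=7g^3,\qquad n=g^{200k},\\
\beta=\frac1{gn},\qquad B=\frac{11K^{2k}}{\eps^2},\qquad R=\frac{4B}{\beta^k\eps^2}.
\end{gather*}
Numerical inequalities are asserted for $g\ge g_0$. Since $k^2\le\log g$, any fixed quantity of the form $2^{O(k\log 2k)}$ is at most $g$.

\subsection{One Block}

A sample consists of $n$ \emph{blocks} of attributes. Each block is divided into \emph{cells} $c=(u,r)\in U\times[R]$, and the cell $(u,r)$ has one attribute $(u,r,a)$ for each $a\in\Sigma_u$. Thus $d\le nR|U|K$. A random cell is obtained from a random $u$ and a uniform $r$. We define three distributions on a block.

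\smallskip
\noindent\emph{Signal}, $\Sig$. Choose a random cell $c$ and output the vector $\one_c$, which is $1$ exactly on $c$.

\smallskip
\noindent\emph{Noise}, $\Noi$. Choose a random $v$, and form $A\subseteq\Sigma_v$ by including each label independently with probability $\beta$. Call the attribute $(u,r,a)$ \emph{open} if $\pi_e(a)\in A$ for some edge $e=(u,v)$. Choose $\sigma$ uniformly from the $k+1$ numbers
\[
\sigma_j=\frac14+\frac{j}{2k},\qquad 0\le j\le k.
\]
Set each open attribute to $1$ independently with probability $\sigma$, and set all other attributes to $0$.

\smallskip
\noindent\emph{Background}, $\Bg$. With probability $1/2$ output the zero vector, and otherwise output a sample of $\Noi$.

\subsection{The Number of Signal Blocks}

The distributions $\mu$ and $\nu$ differ only in how many blocks carry a signal.

\begin{lemma}
\label{lem:moments}
There are explicit distributions $\theta_+,\theta_-$ on $\{0,\dots,w\}$ that give the same mean to every polynomial of degree at most $g$, with $\theta_+(0)\ge1-1/g$ and $\theta_-(0)=0$.
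\end{lemma}
\begin{proof}
Take the nodes $t_0=1$ and $t_i=7gi^2$ for $1\le i\le g$. Lagrange interpolation gives rational weights $\lambda_i$ with $P(0)=\sum_i\lambda_iP(t_i)$ whenever $\deg P\le g$. Here $\lambda_0>0$, and for $i\ge1$,
\begin{align*}
|\lambda_i|&=\frac1{t_i-1}\prod_{\substack{1\le j\le g\\ j\ne i}}\frac{j^2}{|j^2-i^2|}\\
&=\frac{2\,(g!)^2}{(t_i-1)(g-i)!\,(g+i)!}\le\frac4{7gi^2}.
\end{align*}
So the negative weights have total modulus at most $1/g$. Let $\theta_+$ give mass $1$ to the point $0$ and mass $|\lambda_i|$ to each $t_i$ with $\lambda_i<0$. Let $\theta_-$ give mass $\lambda_i$ to the other nodes. Taking $P=1$ shows that the two total masses are equal. They are at most $1+1/g$, and we normalize.
\end{proof}

Let $X_t$ be the random vector in which a uniformly random set of $t$ blocks is drawn from $\Sig$ and the other blocks are drawn from $\Bg$, all independently. We define
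\begin{equation}
\mu=\text{law of }X_t\text{ for }t\sim\theta_+,\quad
\nu=\text{law of }X_t\text{ for }t\sim\theta_-.
\end{equation}

\subsection{Completeness}

Suppose that $(a_u),(b_v)$ satisfies every edge. Let $S$ be the subgroup on which all attributes $(u,r,a_u)$, in all blocks, equal $0$. Every signal block violates $S$, so $\nu(S)=0$. In a noise block, an attribute $(u,r,a_u)$ can be open only if $b_v\in A$, which has probability $\beta$. Therefore
\[
\mu(S)\ge\theta_+(0)(1-n\beta)\ge1-2/g.
\]

\section{Soundness}
\label{sec:soundness}

Assume that $\Gamma$ is $(k,\ell,\eps)$-sound. The subgroup $S$ above examines every cell and yet rarely meets the noise. The following lemma, which is our only use of soundness, shows that this is now impossible.

\begin{lemma}
\label{lem:cover}
Mark a set of cells of measure at least $2\eps$, and choose in each marked cell $c$ a nonempty set $T_c$ of at most $k$ attributes. With probability at least $\eps^2/4$ over $(v,A)$, there are at least $B$ marked cells $c$ for which all of $T_c$ is open.
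\end{lemma}
\begin{proof}
Identify $T_c$ with a set of labels, and put $T_c=\emptyset$ for unmarked cells. For fixed $v$, choose a uniform edge $e=(u,v)$ at $v$ and a uniform $r$, and set $W=\pi_e(T_{(u,r)})$. Define
\[
L_v=\{b\in\Sigma_v:\ \PP[b\in W]\ge k/\ell\}.
\]
Since $|W|\le k$, we have $|L_v|\le\ell$. Call $(e,r)$ \emph{light} if $W$ is nonempty and disjoint from $L_v$, and let $\phi_v$ be the probability of this event. Applying \eqref{eq:sound} for each $r$ and averaging gives $\EE_v\phi_v\ge\eps^2$. Thus $\phi_v\ge\eps^2/2$ with probability at least $\eps^2/2$.

Fix such a $v$, and let
\[
Y(A)=\PP_{e,r}[(e,r)\text{ is light and }W\subseteq A].
\]
Its mean is at least $2y$, where $y=\beta^k\eps^2/4$. The events $W\subseteq A$ and $W'\subseteq A$ are independent when $W$ and $W'$ are disjoint. A fixed light $W$ meets an independent copy $W'$ with probability at most $k^2/\ell$, so $\mathrm{Var}\,Y\le k^2/\ell$. By Chebyshev's inequality,
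\[
\PP[Y<y]\le\frac{k^2}{\ell y^2}\le\frac{16k^2g^{426k^2}}{g^{500k^2}}\le\frac12.
\]
Each cell arises from $(e,r)$ with probability at most $1/R$. When $Y\ge y$, there are therefore at least $Ry=B$ cells as required.
\end{proof}

\subsection{Product Tests}

A product test that notices the signal loses some of its modulus under the noise.

\begin{lemma}
\label{lem:product}
If a product test $f$ on one block has $|\Bg(f)|\ge1-\eps^2/16$, then $|\Sig(f)-\Bg(f)|\le6\eps$.
\end{lemma}
\begin{proof}
Write $\Delta_j=|f_j(1)-f_j(0)|$. For $\sigma\in[1/4,3/4]$,
\[
|(1-\sigma)f_j(0)+\sigma f_j(1)|^2\le1-\sigma(1-\sigma)\Delta_j^2\le e^{-3\Delta_j^2/16}.
\]
Mark a cell if it contains an attribute with $\Delta_j\ge\eps/K$, and let $T_c$ consist of one such attribute. Suppose that the marked cells have measure at least $2\eps$. On the event of Lemma~\ref{lem:cover}, the open attributes have $\sum_j\Delta_j^2\ge B\eps^2/K^2\ge11$. The conditional mean of $f$ then has modulus at most $e^{-33/32}<1/2$. This gives $|\Noi(f)|<1-\eps^2/8$ and $|\Bg(f)|<1-\eps^2/16$, contrary to the hypothesis.

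So the marked cells have measure below $2\eps$. For an unmarked cell, $|f(\one_c)-f(0)|\le\sum_{j\in c}\Delta_j\le\eps$. Hence $|\Sig(f)-f(0)|\le5\eps$. Finally, the parallelogram law gives
\[
|\Bg(f)-f(0)|^2=\frac{|\Noi(f)-f(0)|^2}4\le1-|\Bg(f)|^2\le\eps^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of property (P)]
Split a product test $f$ into its factors $f^{(i)}$ on the blocks. Put $\rho_i=\Bg(f^{(i)})$ and $\delta_i=\Sig(f^{(i)})-\rho_i$. Call block $i$ \emph{lossy} if $|\rho_i|<1-\eps^2/16$.

Suppose that at least $g^{14}$ blocks are lossy. For $t\le w$, at least half of them are background blocks of $X_t$. Thus $|\EE f(X_t)|\le e^{-g^2/32}$, and $\disc(f)\le2^{-g}$.

Otherwise, Lemma~\ref{lem:product} shows that the average of $|\delta_i|$ is at most $6\eps+2g^{14}/n\le7\eps$. Expanding the factors $\rho_i+\delta_i$ of the signal blocks gives
\begin{equation}
\EE f(X_t)=\sum_{j=0}^n\binom tj c_j,\qquad
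c_j=\mathop{\EE}_{|J|=j}\ \prod_{i\in J}\delta_i\prod_{i\notin J}\rho_i,
\end{equation}
where $J$ is a uniform $j$-element subset of $[n]$. Maclaurin's inequality gives $|c_j|\le(7\eps)^j$. By Lemma~\ref{lem:moments}, the terms with $j\le g$ contribute equally to $\mu(f)$ and $\nu(f)$. Consequently,
\[
\disc(f)\le\sum_{j>g}(7\eps w)^j=\sum_{j>g}(49/g^3)^j\le2^{-g}.\qedhere
\]
\end{proof}

\subsection{Polynomial Thresholds}
\label{sec:ptf}

Noise need not change the sign of a polynomial that reacts to the signal. We show instead that it often multiplies the \emph{magnitude} of the polynomial by a large factor, and that a polynomial of low degree cannot grow in this way in many blocks.

The first step recovers the size of the coefficients from typical values. It is the reason for using $k+1$ densities, and its bounds do not depend on the number of variables.

\begin{lemma}
\label{lem:coeff}
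Let $q$ have degree at most $k$. Choose $\sigma$ uniformly from $\sigma_0,\dots,\sigma_k$, and then let $x$ have independent bits of mean $\sigma$. Then $\PP[\,|q(x)|\ge\|q\|/g\,]\ge1/g$.
\end{lemma}
\begin{proof}
Expand $q(x)=\sum_Tq_T(\sigma)\prod_{i\in T}(x_i-\sigma)$. The vector $Q(\sigma)=(q_T(\sigma))_T$ is a polynomial in $\sigma$ of degree at most $k$, and $\|Q(0)\|_2=\|q\|$. The Lagrange weights that express $Q(0)$ through $Q(\sigma_0),\dots,Q(\sigma_k)$ have modulus at most $(2k)^k$. Hence some $j$ satisfies
\[
\|Q(\sigma_j)\|_2\ge\frac{\|q\|}{(k+1)(2k)^k}.
\]
At density $\sigma_j$, orthogonality gives $\EE q^2\ge(3/16)^k\|Q(\sigma_j)\|_2^2$. Fact~\ref{fact:hyper} and the Paley--Zygmund inequality give $\PP[q^2\ge\frac12\EE q^2]\ge36^{-k}/4$. This density is chosen with probability $1/(k+1)$. The total losses in magnitude and in probability are each $2^{O(k\log2k)}\le g$.
\end{proof}

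Say that two real numbers have different signs if exactly one of them is negative.

\begin{lemma}
\label{lem:blowup}
Let $q$ be a polynomial of degree at most $k$ on one block. If $q(\one_c)$ and $q(0)$ have different signs for a set of cells $c$ of measure at least $2\eps$, then
\[
\PP_{x\sim\Noi}\bigl[\,|q(x)|>g|q(0)|\,\bigr]\ge\frac{\eps^2}{4g}.
\]
\end{lemma}
\begin{proof}
Mark these cells. For each of them, $q(\one_c)-q(0)$ is nonzero and has modulus at least $|q(0)|$. It is a sum of at most $K^k$ coefficients $q_T$ with $\emptyset\ne T\subseteq c$ and $|T|\le k$. Let $T_c$ index one of largest modulus, so that $q_{T_c}\ne0$ and $|q_{T_c}|\ge|q(0)|/K^k$.

Condition on $(v,A)$ in the event of Lemma~\ref{lem:cover}, and obtain $q'$ from $q$ by setting the attributes that are not open to zero. Then $q'$ retains at least $B$ of the coefficients $q_{T_c}$. Thus $\|q'\|>0$ and $\|q'\|\ge\sqrt B\,|q(0)|/K^k\ge g^6|q(0)|$. In particular $\|q'\|/g>g|q(0)|$, and Lemma~\ref{lem:coeff} applied to $q'$ completes the proof.
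\end{proof}

For a polynomial $P$ on $\{0,1\}^m$, call direction $i$ \emph{steep at $z$} if
\[
|P(z^{i\to1})|>g\,|P(z^{i\to0})|,
\]
where $z^{i\to b}$ is $z$ with its $i$-th coordinate set to $b$.

\begin{lemma}
\label{lem:steep}
Let $m\ge g^{164k}$, let $P$ have degree at most $k$, and choose $z\in\{0,1\}^m$ and $i\in[m]$ uniformly. Then $i$ is steep at $z$ with probability at most $g^{-20}$. Moreover, $P(z)$ and $P(z^{i\to0})$ have different signs with probability at most $\eps$.
\end{lemma}
\begin{proof}
We have $\log m\ge164k^3$. So for degree $2k$, the bound of Fact~\ref{fact:kane} is at most $m^{-1/4}\le\eps$. This proves the second claim.

Let $\alpha$ be the probability in the first claim. Choose $z$ and $i_0,\dots,i_k$ independently and uniformly. By Jensen's inequality, all $k+1$ directions are steep at $z$ with probability at least $\alpha^{k+1}$.

Suppose that the directions are distinct, and consider the subcube through $z$ that they span. We claim that they cannot all be steep at every vertex of this subcube. If they were, $|P|$ would have a value $H>0$ at the vertex where all free coordinates are $1$, and would be at most $Hg^{-j}$ where $j$ of them are $0$. The alternating sum of $P$ over the subcube vanishes because $\deg P\le k$. This gives the contradiction
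\[
H\le H\bigl((1+1/g)^{k+1}-1\bigr)<H.
\]

Consequently, if all the directions are steep at $z$, then either two of them coincide, or the steepness of some $i_a$ changes along an edge of the subcube in a direction $i_b$ with $b\ne a$. For fixed $i$, failure of steepness is the PTF
\[
\one\bigl[g^2P(z^{i\to0})^2-P(z^{i\to1})^2\ge0\bigr],
\]
which has degree at most $2k$. For fixed $J\subseteq\{0,\dots,k\}$, the point obtained from $z$ by flipping the coordinates $i_j$, $j\in J$, is uniform and independent of the directions. Also, $i_b$ is independent of $i_a$. A union bound over $a$, $b$ and $J$ now gives
\begin{align*}
\alpha^{k+1}&\le\frac{(k+1)^2}m+(k+1)^2\,2^{k+1}m^{-1/4}\\
&\le g\,m^{-1/4}\le g^{1-41k}\le g^{-20(k+1)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of property (T)]
Couple $X_0,\dots,X_w$ as follows: obtain $X_{t+1}$ from $X_t$ by replacing a uniformly chosen background block $i$ with a fresh signal. Fix $t<w$ and a polynomial $p$ of degree at most $k$. We claim that this step changes the sign of $p$ with probability at most $4\eps$.

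Condition on the positions and contents of the signal blocks of $X_t$. There are $m=n-t\ge g^{164k}$ other blocks. Write them as $z_j\xi_j$, where the $z_j$ are uniform bits and $\xi_j\sim\Noi$, all independent. For every fixed $\xi$, the value of $p$ is a polynomial $P_\xi(z)$ of degree at most $k$.

We make the replacement in two stages. First we set block $i$ to zero. By Lemma~\ref{lem:steep}, this changes the sign with probability at most $\eps$.

Next we insert the signal. Let $q$ be $p$ as a polynomial in block $i$, with all other blocks fixed. Note that $q$ is independent of $\xi_i$, and that $i$ is steep for $P_\xi$ at $z$ exactly when $|q(\xi_i)|>g|q(0)|$. Call $q$ \emph{responsive} if it satisfies the hypothesis of Lemma~\ref{lem:blowup}. That lemma and Lemma~\ref{lem:steep} give
\[
\PP[q\text{ is responsive}]\cdot\frac{\eps^2}{4g}\le g^{-20}.
\]
So $q$ is responsive with probability at most $4g^{-7}\le\eps$. If it is not responsive, the signal changes its sign with probability below $2\eps$. This proves the claim.

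Now let $h$ be a Boolean function of at most $g$ PTFs of degree $k$. Except with probability $4\eps wg=28/g^2\le1/g$, none of them changes along the chain, and then $h(X_0)=\dots=h(X_w)$. Both $\mu$ and $\nu$ are obtained by stopping this chain at an independent random time, so $\disc(h)\le1/g$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:reduction} and~\ref{thm:main}.

\section{Consequences for Auditing}
\label{sec:auditing}

An \emph{auditor} is a randomized algorithm that draws samples from $\mu$ and $\nu$ and returns a function from a prescribed class, in a form that can be evaluated efficiently. It must succeed with probability $2/3$, and only under the promise that $\MSD(\mu,\nu)\ge0.99$. The three concessions of Section~\ref{sec:intro} become the following questions.
\begin{itemize}
\item[Q1] Can an efficient auditor find a subgroup of inverse polynomial discrepancy?
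\item[Q2] Can it succeed by returning polynomial thresholds?
\item[Q3] Can more data make a significant subgroup easy to find?
\end{itemize}

\subsection{Weaker findings and richer models (Q1, Q2)}

\begin{corollary}
\label{cor:weak}
Fix constants $k$ and $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time auditor finds
\begin{enumerate}
\item a function of at most $G(d)/(10\log d)$ halfspaces with discrepancy at least $d^{-C}$, or
\item a function of at most $(\log d)^C$ PTFs of degree $k$ with discrepancy at least $(\log d)^{-C}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item, use Theorem~\ref{thm:main}(1) and Lemma~\ref{lem:halfspace}. For the second, use Theorem~\ref{thm:main}(2) with exponent $C+1$. Separated pairs satisfy the promise. On quiet pairs, every permitted output has discrepancy less than a quarter of the target, for large $d$. We can therefore decide satisfiability by running the auditor up to its time bound and estimating the discrepancy of its output from polynomially many fresh samples.
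\end{proof}

In the language of learning, the second item says that it is NP-hard to reach accuracy $\frac12+\frac1{\mathrm{polylog}\,d}$ with functions of constant-degree PTFs, even when a conjunction has accuracy $1-o(1)$ and no false positives. This answers the question of \cite{GS}.

\subsection{More samples (Q3)}

Suppose that $N$ samples are drawn from each distribution. Hoeffding's inequality and a union bound over the $3^d$ subgroups show, as in \cite{MSD}, that with probability $1-o(1)$ every empirical subgroup discrepancy is within $2\sqrt{d/N}$ of the true one. Call a subgroup \emph{significant} if its empirical discrepancy exceeds $3\sqrt{d/N}$. Under the promise, a significant subgroup exists with high probability as soon as $N\ge30d$.

\begin{corollary}
\label{cor:samples}
Suppose that, for some $\gamma>0$, SAT has no randomized algorithm with running time $2^{s^\gamma}$. Then there is $c>0$ such that no auditor with $N\le2^{G(d)}$ samples finds a significant subgroup in time $2^{d^c}$.
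\end{corollary}
\begin{proof}
On the quiet pairs of Theorem~\ref{thm:main}(1), every subgroup has discrepancy at most $2^{-g}\le\sqrt{d/N}$. With probability $1-o(1)$, no subgroup is then significant. Significance can be checked directly on the sample, so such an auditor would decide satisfiability. As $d\le s^{O(1)}$, a small enough $c$ contradicts the assumption.
\end{proof}

Drawing more than $2^{G(d)}$ samples itself takes time $2^{G(d)}$. Under the same assumption, no auditor therefore finds a significant subgroup in time $2^{G(d)}$, whatever its sample size.

For comparison, $2^{\tilde O(\sqrt d)}$ samples and time suffice. A conjunction is approximated within $1/4$ by a polynomial of degree $O(\sqrt d)$ \cite{NS}, whose coefficients have total modulus $2^{\tilde O(\sqrt d)}$. Under the promise, some subgroup with $O(\sqrt d)$ literals thus has discrepancy $2^{-\tilde O(\sqrt d)}$, and enumeration finds it.

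\section{Conclusion}
\label{sec:conclusion}

A linear number of samples determines the MSD, but in the worst case an efficient auditor cannot turn even an MSD close to $1$ into a significant subgroup. Halfspaces do not remove this obstacle, and polynomial thresholds of constant degree cannot reach even inverse polylogarithmic discrepancy. Guarantees for practical solvers must therefore rest on properties of the data beyond the strength of the bias.

The results restrict the form of the auditor's answer, and they do not show that arbitrary two-sample tests fail. Two quantitative questions also remain. The first is whether $G(d)$ can be raised to a power of $d$. By Theorem~\ref{thm:reduction}, this would follow from NP-hardness of projection games with polynomially small soundness. The second is whether the bound $1/g$ for thresholds of degree two and above can be lowered to match the bound for halfspaces.

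\end{document}
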